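\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,booktabs}
\usepackage{mathpazo}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{observation}{Observation}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\zI}{z_{\mathrm{I}}}
\newcommand{\zIII}{z_{\mathrm{III}}}
\newcommand{\gap}{\operatorname{gap}}

\begin{document}
\title{Two-Sided Optimality Certificates for Distributionally Robust Contracts and Their Sharp Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{Zhang2023} bounds the optimality gap of a surjective contract family in a distributionally robust principal agent problem. That bound can be far from zero even when the family is optimal. We give a sequence of certificates that converges to the exact gap, for every contract family and every ambiguity set. The $k$th certificate compares the family with contracts made of $k$ affine pieces. In Zhang's basic model, its error is at most $4/k$ for convex surplus functions and at most $2/\sqrt{k}$ for arbitrary ones, whatever the number of types and without a single-crossing condition. Both orders are best possible among all comparison families of dimension $O(k)$, even under a single prior, and concave surplus functions already force the slower one. For a purely robust principal the certificate is exact at $k=2$. It follows that Zhang's sufficient condition for affine contracts to be optimal, the existence of a bottleneck type, is also necessary.
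\end{abstract}

\section{Introduction}

A principal (she) commits to a contract $w$ that assigns a payment to each output level. An agent (he) with a private technology type $t$ then selects an action, which consists of an output distribution $F$ and a cost $c$. The principal knows only that the distribution of $t$ belongs to an ambiguity set $\cG$. In the formulation of \citet{Zhang2023}, the two players solve
\begin{align}
\text{Principal's Problem:}\quad & \zI(\cW):=\sup_{w\in\cW}\ \inf_{G\in\cG}\ \E_{t\sim G}\big[\E_{y\sim F_{t,w}}[y-w(y)]\big],\label{eq:principal}\\
\text{Agent's Problem:}\quad & \max_{(F,c)\in\cA_t}\ \E_{y\sim F}[w(y)]-c.\label{eq:agent}
\end{align}
Here $\cW$ is a contract family, $\cA_t$ is the technology of type $t$, and $F_{t,w}$ is the output distribution he selects. The question is how much the principal gives up by confining herself to $\cW$.

\paragraph{The Existing Certificate} The main theorem of \citet{Zhang2023} bounds this loss by $\zIII-\zI(\cW)$, where $\zIII$ is the payoff of a principal who observes the type and may use any contract. It applies to \emph{surjective} families, those able to make any payment at any given output. The bound charges $\cW$ for information rents that no contract can avoid. Section~\ref{sec:reinterpret} has an example with outputs in $[0,1]$ where affine contracts are optimal, yet the bound is at least $1/4$ for every family.

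\paragraph{A Two-Sided Certificate} We compare $\cW$ with a principal who is equally uninformed but may use $k$ affine pieces. Her advantage is a lower bound on the loss. We show that it becomes an upper bound after adding an error term that does not depend on $\cG$, and we determine the exact order of that term.

\subsection{Relationship to the Literature}

The closest work is \citet{Zhang2023}. Besides the certificate above, it shows that affine contracts are optimal for a purely robust principal when surplus is convex and one type is both least efficient and least productive. It also asks how the analysis extends to piecewise linear contracts. \citet{Carroll2015}, \citet{DRT2019}, \citet{YuKong2020} and \citet{Zuo2026} study the optimality of linear or affine contracts under particular forms of ambiguity, and \citet{WaltonCarroll2022} give general conditions for it. \citet{GSW2021}, \citet{CMG2021} and \citet{ADLT2023} bound the approximation ratio of linear contracts under a prior. These results concern one family, whereas our certificates apply to all families.

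\citet{DFPS2025} study the trade-off between the loss of a contract class and its pseudo-dimension. They measure the dimension of the principal's payoff as a function of the type, and their bounds for bounded contracts grow with the finite number of outcomes. We have a continuum of outputs and measure the dimension of the payment schedules themselves.

With deterministic output, our problem is one of nonlinear pricing. For consumers whose types have $p$ coordinates, \citet{BYZ2021} obtain a loss of order $k^{-2/p}$ from menus with $k$ items. \citet{EKL2026} obtain order $1/k$ for a single good under two moment-based ambiguity sets. \citet{SSW2018} bound the menu size needed for a buyer with a private deadline, and their bound grows with the number of deadlines. \citet{CRTT2022} give a multiplicative approximation scheme for pricing ordered items under a known prior. Our types are entire cost functions with private capacities, and our additive bounds hold for all ambiguity sets at once.

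Several tools are borrowed. The square-root upper bound is the standard device of handing the agent a small share of profit \citep{BBHM2005,MadaraszPrat2017,DRT2021}. Lemma~\ref{lem:index} is an envelope formula \citep{MilgromSegal2002}, in a form similar to the running-supremum representation of \citet{BankElKaroui2004}. The two-piece contract is the debt contract of \citet{Innes1990}. Counting sign patterns to bound approximation error follows \citet{MaiorovRatsaby1999}, and \citet{CTT2019} apply counting to pricing instances whose whole surplus can be extracted. To our knowledge, the rate $1/k$ for convex surplus and the two matching lower bounds are new.

\subsection{Contributions}

\begin{enumerate}
\item A Complete Certificate: Theorem~\ref{thm:main} characterizes the optimality gap of every family under every ambiguity set. In the basic model it places the gap in an interval of explicit length, whose upper end never exceeds Zhang's bound.
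\item A Faster Rate for Convex Surplus: Rounding an index associated with a contract loses at most $4/k$, compared with $2/\sqrt k$ for the standard argument. With finitely many capacities, it also yields a certificate that checks an explicit finite list of contracts (Proposition~\ref{prop:list}).
\item Matching Lower Bounds: No family of comparable dimension has a better rate, and concave surplus is as hard as arbitrary surplus (Theorem~\ref{thm:lower}).
\item An Exact Bottleneck Theorem: We compute the purely robust gap of affine contracts under convex surplus, show that a bottleneck type is necessary, and extend the sufficient condition to all closed ambiguity sets (Theorem~\ref{thm:affine}).
\end{enumerate}

\section{A Framework to Determine the Optimality Gap under General Ambiguity}

\begin{assumption}[Technologies]
Output lies in $[0,1]$ and is measured in units of the principal's utility. Each $\cA_t$ is a compact set of pairs $(F,c)$ with $c\ge0$, under the weak topology on $F$. It contains the outside option $(\delta_0,0)$.
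\end{assumption}

\begin{assumption}[Contracts]
A contract is an upper semicontinuous function $w\colon[0,1]\to[0,\infty)$ with finite one-sided limits at every point. The set of all contracts is $\cW_0$.
\end{assumption}

\begin{assumption}[Tie-breaking and Measurability]
Among his best responses, the agent takes one that the principal prefers. All payoffs considered are measurable in $t$, which is automatic if the type set $T$ is countable.
\end{assumption}

The value $r_t(w)\ge0$ of \eqref{eq:agent} is the agent's \emph{rent}. His best responses form a nonempty compact set. On that set the principal receives $\E_F[y]-c-r_t(w)$, which is continuous, so the tie-breaking rule is well defined. We write $v_t(w)\le1$ for her resulting payoff.

\begin{definition}
The \emph{optimality gap} of a nonempty family $\cW\subseteq\cW_0$ is $\gap(\cW):=\zI(\cW_0)-\zI(\cW)$. The family is \emph{optimal} if its gap is zero. We also set
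\[
\zIII:=\inf_{G\in\cG}\E_{t\sim G}\Big[\sup_{w\in\cW_0}v_t(w)\Big].
\]
\end{definition}

This is the value that \citet{Zhang2023} assigns to Game III and uses in applications. Taken literally, the timing of that game would let the principal pay nothing once output is sunk, so we use the formula as the definition.

\begin{definition}[Basic Model]
In the \emph{basic model}, type $t$ has a capacity $b_t\in(0,1]$ and a continuous nondecreasing cost $C_t\colon[0,b_t]\to[0,\infty)$ with $C_t(0)=0$. His technology is $\{(\delta_y,C_t(y)):0\le y\le b_t\}$, and his maximal surplus is $S_t:=\max_y[y-C_t(y)]$. His surplus function is \emph{convex} if $C_t$ is concave, and \emph{concave} if $C_t$ is convex.
\end{definition}

Zhang's convex and concave production functions $g_t$ correspond to $C_t=g_t^{-1}$ and $b_t=g_t(\bar c_t)$. We do not require differentiability or $g_t'\ge1$.

\subsection{General Results}

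Let $\cP_k$ be the set of contracts that are affine on each of at most $k$ intervals partitioning $[0,1]$. Jumps and one-point intervals are allowed. Thus $\cP_1$ is the affine family. Define
\[
\Delta_k(\cW):=\zI(\cP_k)-\zI(\cW).
\]

\begin{theorem}\label{thm:main}
Let $\cW$ be any nonempty contract family and $\cG$ any nonempty ambiguity set.
\begin{enumerate}
\item[(a)] As $k\to\infty$, $\Delta_k(\cW)$ increases to $\gap(\cW)$, which is at most $\zIII-\zI(\cW)$. Hence $\cW$ is optimal if and only if $\Delta_k(\cW)\le0$ for all $k$.
\item[(b)] In the basic model, for every $k\ge1$,
\[
\Delta_k(\cW)\ \le\ \gap(\cW)\ \le\ \min\big\{\Delta_k(\cW)+\varepsilon_k,\ \zIII-\zI(\cW)\big\},
\]
where one may take
\[
\varepsilon_k=\begin{cases}
2/\sqrt k & \text{for arbitrary surplus functions},\\
4/k & \text{if every type has a convex surplus function},\\
0 & \text{if $k\ge2$ and $\cG$ is purely robust, that is, $\delta_t\in\cG$ for all $t$}.
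\end{cases}
\]
\end{enumerate}
\end{theorem}

One might hope to lower $\varepsilon_k$ by using splines, polynomials or some other family in place of $\cP_k$. To address all such choices together, we measure the size of a family as follows. For a contract $w$, let $\bar w(y):=\max_{x\le y}w(x)$ be the best payment available without producing more than $y$.

\begin{definition}
The \emph{dimension} of $\cW$ is the pseudo-dimension of $\{\bar w:w\in\cW\}$. This is the supremum of the integers $d$ for which there are pairs $(x_1,p_1),\dots,(x_d,p_d)$ such that the pattern $(\mathbf 1\{\bar w(x_i)>p_i\})_{i\le d}$ takes all $2^d$ values as $w$ ranges over $\cW$.
\end{definition}

The dimension of $\cP_k$ is less than $6k$. Indeed, sort $6k$ pairs by $x_i$ and split them into $2k$ consecutive triples. On each triple, prescribe a pattern that no affine function produces. For $w\in\cP_k$, the function $\bar w$ has at most $2k$ pieces. It is therefore affine across some triple and misses the prescribed pattern.

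\begin{theorem}\label{thm:lower}
There is an absolute constant $c_0>0$ such that, for every family $\cW$ of dimension at most $d$, where $d\ge1$, the basic model has
\begin{enumerate}
\item[(a)] an instance with linear, hence convex, surplus functions and $\gap(\cW)\ge c_0/d$;
\item[(b)] an instance with concave surplus functions and $\gap(\cW)\ge c_0/\sqrt d$.
\end{enumerate}
In both instances $T$ is finite, $\cG$ is a single prior, and the production functions are piecewise linear with slopes at least $4/3$.
\end{theorem}

The error of the $k$th certificate is $\gap(\cW)-\Delta_k(\cW)=\gap(\cP_k)$. So Theorem~\ref{thm:lower} shows that both rates in Theorem~\ref{thm:main} are sharp, and that no comparison family of dimension $O(k)$ improves them.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The inclusions $\cP_k\subseteq\cP_{k+1}\subseteq\cW_0$ give monotonicity and the lower bound. The inequality $\zI(\cW_0)\le\zIII$ holds by definition. It remains to bound $\gap(\cP_k)$. For this we use inequalities that hold for every type, since they are preserved by $\inf_G\E_{t\sim G}$.

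A contract has one-sided limits, so by compactness, for every $\delta>0$, its oscillation is at most $\delta$ on each interval of some finite partition. Lemma~\ref{lem:share} then gives (a).

For (b), Lemma~\ref{lem:normal} reduces $\cW_0$ to nondecreasing contracts with values in $[0,1]$. Each of these admits a partition into at most $k$ intervals with oscillation at most $1/k$, so Lemma~\ref{lem:share} gives $2/\sqrt k$. Proposition~\ref{prop:convex} gives $4/k$. If $\cG$ is purely robust, Lemma~\ref{lem:debt} with $a=\inf_tS_t$ gives $\zI(\cP_2)\ge\inf_tS_t=\zIII$.
\end{proof}

\begin{lemma}\label{lem:share}
Suppose a contract $w$ has oscillation at most $\delta>0$ on each of at most $k$ intervals partitioning $[0,1]$. Then some $w'\in\cP_k$ satisfies $v_t(w')\ge v_t(w)-2\sqrt\delta$ for all $t$.
\end{lemma}
\begin{proof}
If $\delta\ge1$, take $w'(y)=y$. Otherwise, replace $w$ by its supremum on each interval, and let $q$ be the upper semicontinuous envelope of this step function. Then $q\in\cP_k$. Since $w$ is upper semicontinuous, $e:=q-w$ takes values in $[0,\delta]$.

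Put $\eta=\sqrt\delta$ and $w'=\eta y+(1-\eta)q$, so that $w'-w=\eta(y-q)+e$. Let $F$ and $F'$ be the choices of type $t$ under $w$ and $w'$. Adding his two incentive constraints gives $\E_{F'}[w'-w]\ge\E_F[w'-w]$. Therefore
\[
\E_{F'}[y-q]\ \ge\ v_t(w)-\E_F[e]+\frac{\E_F[e]-\E_{F'}[e]}{\eta}\ \ge\ v_t(w)-\frac\delta\eta .
\]
As $v_t(w)\le1$, we obtain $v_t(w')=(1-\eta)\E_{F'}[y-q]\ge v_t(w)-\eta-\delta/\eta$.
\end{proof}

Call a contract \emph{normalized} if it is nondecreasing and $w(y)\le y$ for all $y$. Such a contract is right-continuous.

\begin{lemma}\label{lem:normal}
In the basic model, for every contract $w$ and type $t$, both $\bar w$ and the normalized contract $\min\{\bar w(y),y\}$ give the principal at least $v_t(w)$.
\end{lemma}
\begin{proof}
Both functions are nondecreasing and upper semicontinuous. Let $y_0$ be the agent's output under $w$. Since $C_t$ is nondecreasing, $\bar w(y)-C_t(y)\le r_t(w)$ for all $y\le b_t$. Hence $\bar w(y_0)=w(y_0)$, and $y_0$ is a best response to $\bar w$. If $w(y_0)\le y_0$, then $y_0$ remains a best response after truncation, with the same payment. Otherwise $v_t(w)<0$, whereas a normalized contract never gives a negative payoff.
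\end{proof}

\begin{lemma}\label{lem:debt}
In the basic model, if $0\le a\le S_t$, the contract $w(y)=(y-a)^+$ gives $v_t(w)=a$. In particular, $\sup_{w}v_t(w)=S_t$.
\end{lemma}
\begin{proof}
The agent gets at most $0$ from outputs below $a$, and $y-C_t(y)-a$ from the others. An output of maximal surplus is at least $a$ and gives him $S_t-a\ge0$, so it is a best response. The principal then receives $a$, the most this contract can leave her. Finally, no contract gives her more than $S_t$, because rents are nonnegative.
\end{proof}

\section{Quantifying the Error of the Certificate under Different Surplus Functions}

We work in the basic model until Section~\ref{sec:general}.

\subsection{Convex Surplus Functions}

Rounding payments may induce an agent to cut his output sharply, and guarding against this causes the square root in Lemma~\ref{lem:share}. We round a different object, chosen so that no agent with a concave cost has a reason to cut output.

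\begin{definition}[Index]
The \emph{index} of a normalized contract $w$ is the function $\sigma\colon[0,1]\to[0,1]$ given by $\sigma(0)=1$ and
\[
\sigma(y):=\inf_{0\le x<y}\frac{w(y)-w(x)}{y-x}\qquad(y>0).
\]
For any $s\colon[0,1]\to[0,1]$ with $s(0)=1$, and for $\theta\in[0,1]$, let
\[
\mu_s(\theta,y):=\sup\{x\le y:s(x)\ge\theta\},\qquad w_s(y):=\int_0^1\mu_s(\theta,y)\,d\theta .
\]
For $\theta>1$, put $\mu_s(\theta,y)=0$.
\end{definition}

For $y>0$, the index $\sigma(y)$ is the highest constant marginal cost at which an agent with capacity $y$ is willing to use all of it. The function $\mu_s$ is nonincreasing in $\theta$, and nondecreasing in $y$ and in $s$. The next lemma shows that the index determines the contract.

\begin{lemma}\label{lem:index}
Let $w$ be normalized with index $\sigma$, and let $U(\theta,y):=\max_{x\le y}[w(x)-\theta x]$ for $\theta\ge0$. The largest maximizer is $\mu_\sigma(\theta,y)$, and
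\begin{equation}\label{eq:envelope}
w(y)-U(\lambda,y)=\int_0^\lambda\mu_\sigma(\theta,y)\,d\theta\qquad(\lambda\ge0).
\end{equation}
In particular, $w=w_\sigma$.
\end{lemma}
\begin{proof}
For $\theta>1$ the only maximizer is $0$. For $\theta\le1$, we have $\sigma(x)\ge\theta$ exactly when $x$ maximizes $w(x')-\theta x'$ over $x'\in[0,x]$. The largest maximizer on $[0,y]$ has this property, and no larger point of $[0,y]$ does. This proves the first claim.

The function $U(\cdot,y)$ is convex and Lipschitz, has subgradient $-\mu_\sigma(\theta,y)$ at $\theta$, and equals $w(y)$ at $0$. This gives \eqref{eq:envelope}. Taking $\lambda=1$, where $U(1,y)=0$, gives $w=w_\sigma$.
\end{proof}

The key step is that raising the index protects against downward deviations by every agent with a concave cost, although the index is defined through linear costs alone.

\begin{lemma}\label{lem:raise}
Let $w$ be normalized with index $\sigma$, and let $\sigma\le s\le1$. Let $y_0$ be a best response to $w$ of a type with concave cost $C$ and capacity $b$. Then:
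\begin{enumerate}
\item[(i)] $w_s(y_0)-C(y_0)\ge w_s(x)-C(x)$ for all $x\in[0,y_0]$;
\item[(ii)] if $y_0>0$, then $C(y)-C(y_0)\le\sigma(y_0)(y-y_0)$ for all $y\in[y_0,b]$;
\item[(iii)] $y-w(y)\ge y_0-w(y_0)$ for all $y\in[y_0,b]$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Fix $x<y_0$. The difference $\mu_s(\theta,y_0)-\mu_s(\theta,x)$ is nonnegative and is at least $\mu_\sigma(\theta,y_0)-x$. Thus
\[
w_s(y_0)-w_s(x)\ \ge\ J:=\int_0^1\big(\mu_\sigma(\theta,y_0)-x\big)^+d\theta .
\]
We show that $J\ge C(y_0)-C(x)$. If $x=0$, then $J=w(y_0)\ge C(y_0)$. If $x>0$, let $\lambda\ge0$ be a supergradient of $C$ at $x$. For every $x'\le y_0$, the optimality of $y_0$ and the concavity of $C$ give
\[
w(x')\le w(y_0)-C(y_0)+C(x')\le w(y_0)-C(y_0)+C(x)+\lambda(x'-x).
\]
Hence $U(\lambda,y_0)\le w(y_0)-C(y_0)+C(x)-\lambda x$. By \eqref{eq:envelope},
\[
C(y_0)-C(x)\le\int_0^\lambda\big(\mu_\sigma(\theta,y_0)-x\big)\,d\theta\le J .
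\]

(ii) For $x<y_0<y$, concavity and the optimality of $y_0$ give
\[
\frac{C(y)-C(y_0)}{y-y_0}\le\frac{C(y_0)-C(x)}{y_0-x}\le\frac{w(y_0)-w(x)}{y_0-x}.
\]
Take the infimum over $x$.

(iii) If $y_0=0$, this is the inequality $w(y)\le y$. Otherwise $w(y)-w(y_0)\le C(y)-C(y_0)\le y-y_0$, by the optimality of $y_0$ and (ii).
\end{proof}

The index may oscillate wildly, so rounding it to a step function can change it a great deal. The payments nevertheless change little.

\begin{lemma}\label{lem:round}
Let $w$ be normalized with index $\sigma$, and let $\delta\in[0,1]$. Partition $[0,1]$ into finitely many intervals, called cells, of length at most $h$. On each cell $I$, let $s$ be a constant $s_I$ with
\[
\sup_I\sigma\ \le\ s_I\ \le\ \min\{1,\ \sup_I\sigma+\delta\}.
\]
Then $w_s$ is nondecreasing. On each cell $I$ it is affine with slope $s_I$ and is at most $\sup_Iw+h+\delta$.
\end{lemma}
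\begin{proof}
Monotonicity is inherited from $\mu_s$. Let $y\in I$. If $\theta\le s_I$, then $\mu_s(\theta,y)=y$. If $\theta>s_I$, then $\mu_s(\theta,y)$ does not depend on $y\in I$. So $w_s$ is affine on $I$ with slope $s_I$.

Now let $\theta\in(\delta,1)$ differ from the finitely many values of $s$. Among $I$ and the cells to its left, let $I'$ be the last one with $s_{I'}>\theta$. It exists because $s=1$ on the first cell. Some $x\in I'$ has $\sigma(x)>\theta-\delta$, and $x\le y'$ for some $y'\in I$. Therefore
\[
\mu_s(\theta,y)\ \le\ \sup I'\ \le\ x+h\ \le\ \sup_{y'\in I}\mu_\sigma(\theta-\delta,y')+h .
\]
By monotone convergence and Lemma~\ref{lem:index}, $\int_0^1\sup_{y'\in I}\mu_\sigma(\theta,y')\,d\theta=\sup_Iw$. Integrate the display over $(\delta,1)$, and use $\mu_s\le1$ on $[0,\delta]$.
\end{proof}

\begin{proposition}\label{prop:convex}
For every contract $w$ and every $k\ge1$, there is $w'\in\cP_k$ such that $v_t(w')\ge v_t(w)-4/k$ for all types with convex surplus.
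\end{proposition}
\begin{proof}
By Lemma~\ref{lem:normal}, assume $w$ is normalized. Take as cells the nonempty sets among
\begin{equation}\label{eq:cells}
I_j:=\{y:\ 2(j-1)/k\le y+w(y)<2j/k\},\qquad j=1,\dots,k,
\end{equation}
with the value $y+w(y)=2$ assigned to $I_k$. The function $y+w(y)$ is increasing and right-continuous, so each cell is an interval containing its left endpoint. Both $y$ and $w(y)$ vary by at most $2/k$ on a cell.

Let $s=\sup_I\sigma$ on each cell $I$, and put $w'=w_s$. By Lemma~\ref{lem:round}, $w'$ is nondecreasing and affine on each cell. It is right-continuous because the cells contain their left endpoints, so $w'\in\cP_k$. The same lemma gives $w'\le w+4/k$.

Let $y_0$ be the output of type $t$ under $w$. By Lemma~\ref{lem:raise}(i), he has a best response $y_1\ge y_0$ to $w'$. Favorable tie-breaking and Lemma~\ref{lem:raise}(iii) give
\[
v_t(w')\ \ge\ y_1-w'(y_1)\ \ge\ y_1-w(y_1)-4/k\ \ge\ v_t(w)-4/k.\qedhere
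\]
\end{proof}

\paragraph{A Finite Certificate.} When there are finitely many capacities, a finite list can replace the optimization over $\cP_k$.

\begin{proposition}\label{prop:list}
Suppose all surplus functions are convex and there are $N$ distinct capacities. There is an explicit list $\cL_k$ of at most $(N+k+1)^{2k}$ contracts, depending only on $k$ and the capacities, such that for every $\cW$ and $\cG$,
\[
\zI(\cL_k)-\zI(\cW)\ \le\ \gap(\cW)\ \le\ \zI(\cL_k)-\zI(\cW)+6/k .
\]
\end{proposition}
\begin{proof}
Let $B$ consist of the capacities and the points $0,1/k,\dots,1$. Let $\hat y$ be the least point of $B$ that is at least $y$. Consider the maps $\phi\colon B\to\{0,1/k,\dots,1\}$ that have $\phi(0)=1$ and change value at most $k-1$ times along $B$. For each, set $s(y)=\phi(\hat y)$ and put $w_s\mathbf 1_B$ in $\cL_k$. There are at most $|B|^{k-1}(k+1)^{k-1}$ such maps.

Let $w$ be normalized. Replace each cell $I_j$ of \eqref{eq:cells} by $I_j'=\{y:\hat y\in I_j\}$. If nonempty, $I'_j$ is an interval of length at most $3/k$ whose maximum lies in $I_j$, and $I'_j\cap B=I_j\cap B$. On it, let $s$ be the supremum of $\sigma$ rounded up to a multiple of $1/k$. Then $w':=w_s\mathbf 1_B$ belongs to $\cL_k$. Lemma~\ref{lem:round} with $h=3/k$ and $\delta=1/k$ gives $w'\le w+6/k$.

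Let $y_0$ be the output of type $t$ under $w$. The output $\hat y_0$ is feasible for him and lies in the same new cell as $y_0$. On that cell $w_s$ has slope at least $\sigma(y_0)$. Lemma~\ref{lem:raise}(ii) and (i) give, for every $x\le y_0$,
\[
w'(\hat y_0)-C_t(\hat y_0)\ \ge\ w_s(y_0)-C_t(y_0)\ \ge\ w'(x)-C_t(x),
\]
where the first inequality is trivial if $y_0=0$. So he has a best response $y_1\ge y_0$ to $w'$, and Lemma~\ref{lem:raise}(iii) yields $v_t(w')\ge v_t(w)-6/k$.
\end{proof}

\paragraph{Sharpness of the Rate.} Both parts of Theorem~\ref{thm:lower} hide a string of bits in the instance. A contract with small loss must reveal most of the bits, and a family of small dimension cannot do so for every string. We use two standard facts.
\begin{enumerate}
\item[(F1)] A family of dimension at most $d$ produces at most $(eM/d)^d$ patterns on $M\ge d$ given pairs \citep{Sauer1972}.
\item[(F2)] Given fewer than $e^{M/8}$ strings in $\{0,1\}^M$, some string differs from each of them in more than $M/4$ positions. Indeed, a uniformly random string is within Hamming distance $M/4$ of a given one with probability at most $e^{-M/8}$ \citep{Hoeffding1963}.
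\end{enumerate}

Replacing each $w\in\cW$ by $\bar w$ preserves the dimension and, by Lemma~\ref{lem:normal}, does not increase the gap. So we assume that all contracts in $\cW$ are nondecreasing. We also multiply outputs, costs and payments by a common factor $\Lambda$. This preserves the dimension and multiplies the gap by $\Lambda$.

All cost functions below have slopes in $(0,3/4]$. If such a type produces $y_t$ under $w$, the principal's \emph{loss} on him satisfies
\begin{equation}\label{eq:loss}
S_t-v_t(w)\ \ge\ r_t(w)+\tfrac14(b_t-y_t).
\end{equation}

Let $\xi\in\{0,1\}^m$ and $\tau=1/(2m)$. The \emph{fan} of $\xi$ consists of the $2m$ points
\[
X_i=\big(10+2(i-1)\tau,\ 0.5+0.8(i-1)\tau\big),\qquad X_i'=X_i+\big(\tau,\ (0.2+0.4\xi_i)\tau\big)
\]
in the output--payment plane, for $i=1,\dots,m$. We call $(X_i,X_i')$ the $i$th \emph{tooth}. The fan lies in $[10,11)\times[0.5,0.9)$, and consecutive points are joined by slopes $0.2$ or $0.6$. Hence the ratio $c/b$ of a fan point $(b,c)$ lies in $[0.05,0.09]$ and increases along the fan.

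Let $f$ be nondecreasing and upper semicontinuous on $[9,11]$. For a fan point $X=(b,c)$, define
\[
\rho(X):=\max_{9\le y\le b}\,[f(y)-cy/b].
\]
If $X_i=(b,c)$, the \emph{reading} of tooth $i$ at offset $D$ is the bit $\mathbf 1\{f(b+\tau)>D+c+\tau/3\}$. The pair at which $f$ is tested does not depend on $\xi$.

\begin{lemma}\label{lem:read}
If $\rho(X_i)$ and $\rho(X_i')$ are both within $\tau/25$ of $D$, then the reading of tooth $i$ at offset $D$ equals $\xi_i$.
\end{lemma}
\begin{proof}
Write $X_i=(b,c)$, $X_i'=(b',c')$, $\theta=c/b$ and $\theta'=c'/b'$. Then
\[
\theta'-\theta=\frac{c'-c-\theta\tau}{b'}\ge\frac{0.11\tau}{11}=\frac\tau{100}.
\]
Let $y$ attain $\rho(X_i')$. If $y\le b$, then $\rho(X_i)\ge\rho(X_i')+0.09\tau$, although the two differ by at most $0.08\tau$. So $y>b'-\tau$, and
\[
\rho(X_i')+c'-0.09\tau\ \le\ f(y)\ \le\ f(b')\ \le\ \rho(X_i')+c'.
\]
Thus $f(b')-D-c$ is at most $0.24\tau$ when $\xi_i=0$, and at least $0.47\tau$ when $\xi_i=1$.
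\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Take $\Lambda=11$ and $m=100d$. By (F1), the contracts $f=w\in\cW$ give at most $(100e)^d<e^{m/8}$ strings of readings at offset $0$. By (F2), choose $\xi$ so that every $w\in\cW$ misreads more than $m/4$ teeth.

For each point $(b,c)$ of the fan of $\xi$, create a type with capacity $b$ and cost $cy/b$. Use the uniform prior. Consider the contract that pays $c$ at $b$ for each fan point, and $0$ elsewhere. Since the ratios increase, each type finds his capacity optimal and earns no rent. Hence $\zI(\cW_0)=\E[S_t]$.

Let $w\in\cW$. Suppose both types of a tooth have loss at most $\tau/25$. By \eqref{eq:loss}, both produce at least $9$, so their rents equal $\rho(X_i)$ and $\rho(X_i')$. These rents lie in $[0,\tau/25]$, and Lemma~\ref{lem:read} shows that the tooth is read correctly. Consequently, more than $m/4$ of the $2m$ types have loss above $\tau/25$. The expected loss is at least $\tau/200$. Undoing the scaling gives $\gap(\cW)\ge1/(440000\,d)$.
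\end{proof}

\subsection{Non-Convex Surplus Functions}

With convex costs, fans can be chained so that the rent conceded in one is passed on to all later ones. We chain $n$ fans with $n$ teeth each. A contract that fails to read them concedes rent of order $1/n$ in a constant fraction of the fans, and these rents add up.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Put
\[
n=200\lceil\sqrt d\,\rceil,\qquad M=n^2,\qquad \Lambda=200n,\qquad \tau=\frac1{2n},\qquad \zeta=\frac\tau{100}.
\]
Let $O$ be the origin. Define \emph{corners} $A_j=(a_j,\,n+7j)$, where $a_j=180n+20j$ and $j=0,\dots,n$. For $j\ge1$, \emph{block} $j$ is described in local coordinates with origin $A_{j-1}$, so that $A_j=(20,7)$. It contains a fan with $n$ teeth and a \emph{guard} point $Q_j=(20-\zeta,3)$. Together the fans encode a string $\xi\in\{0,1\}^M$. In block $j$, readings and $\rho$ refer to the contract in local coordinates,
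\[
f(y)=w(a_{j-1}+y)-n-7(j-1).
\]

The graph of each type's cost is a polygonal path, which ends at his capacity. There are four groups of types:
\begin{center}
\begin{tabular}{cll}
\toprule
Group & Vertices of the path & One type for each\\
\midrule
1 & $O,\ A_0,\ A_j$ & $j=1,\dots,n$\\
2 & $O,\ Q_j$ & $j=1,\dots,n$\\
3 & $O,\ A_{j-1},\ X$ & block $j$ and fan point $X$ in it\\
4 & $O,\ A_{j-1},\ X,\ A_j$ & block $j$ and fan point $X$ in it\\
\bottomrule
\end{tabular}
\end{center}
The prior gives each group mass $1/4$, spread uniformly over its types.

\medskip\noindent\textbf{Claim 1: All costs are convex with slopes in $(0,3/4]$, and $\zI(\cW_0)=\E[S_t]$.}
Call the corners, guards and fan points \emph{marked}. A segment from $O$ to a marked point has positive slope at most $8/180<0.05$. The segment $A_0A_j$ has slope $0.35$. The segment $A_{j-1}X$ has slope in $[0.05,0.09]$, and $XA_j$ has slope between $6.1/10$ and $6.5/9$. This proves the first assertion.

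Next we check that no marked point lies above a cost graph.
\begin{itemize}
\item Consecutive marked points are joined by slopes of at least $0.05$. So the global ratio of payment to output increases along the marked points, which settles the segments from $O$.
\item The corners are collinear, and all other marked points have local ratio below $0.35$. This settles $A_0A_j$.
\item Local ratios increase along a fan, which settles $A_{j-1}X$.
\item The segment $XA_j$ is steeper than every step of the fan, and it passes above $Q_j$.
\end{itemize}
Consider the contract that pays according to the marked points and pays $0$ elsewhere. No type can earn a positive rent, and each breaks even at capacity. So this contract extracts $S_t$ from every type.

\medskip\noindent\textbf{Claim 2: For a suitable $\xi$, every $w\in\cW$ misreads more than $M/4$ teeth, whichever offsets $D_1,\dots,D_n\in\{0,\zeta,2\zeta,\dots,1/4\}$ are used in the $n$ blocks.}
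There are $(50n+1)^n$ offset vectors. This is less than $e^{M/16}$ because $n\ge200$. For each vector, (F1) allows at most $(eM/d)^d$ strings of readings. This is also less than $e^{M/16}$, because $M\ge100d$. The set of all these strings does not depend on $\xi$, so (F2) applies. We fix such a $\xi$.

\medskip
Suppose now that some $w\in\cW$ has expected loss at most $\delta:=10^{-5}$. Call a type \emph{good} if the loss on him is at most $1/4$. By \eqref{eq:loss}, a good type has rent at most $1/4$ and produces within $1$ of his capacity. By Markov's inequality, at most a fraction $16\delta$ of each group is not good. Call corner $j\ge1$ \emph{clean} if the $j$th types of Groups 1 and 2 are both good.

\medskip\noindent\textbf{Claim 3: Let corner $j$ be clean, let $t$ be a good type whose path ends at $A_j$, and let $t'$ be any type whose path contains $A_j$. Then $r_{t'}(w)\ge r_t(w)-\zeta$.}
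Use the coordinates of block $j$. The good type ending at $Q_j$ has rent at most $1/4$, so the payment is at most $3.25$ at all outputs up to $20-\zeta$. Type $t$ produces at least $19$, where his cost is at least $6.25$. His rent is nonnegative, so his output lies in $(20-\zeta,20]$. There his cost is at least $7-\zeta$, while the cost of $t'$ is at most $7$. Type $t'$ can copy this output, which proves the claim.

\medskip
Let $R_j$ be the rent of the $j$th type of Group 1. The paths in that group extend one another, so $0\le R_1\le\dots\le R_n$. Call block $j$ \emph{regular} if $2\le j\le0.9n$, corners $j-1$ and $j$ are clean, and $R_j-R_{j-1}\le\zeta$. In a regular block $R_j\le1/4$, and we let $D_j$ be $R_j$ rounded down to a multiple of $\zeta$. In the other blocks, let $D_j=0$.

\medskip\noindent\textbf{Claim 4: In a regular block, a tooth whose four types in Groups 3 and 4 are good is read correctly.}
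Let $X$ be either point of the tooth, and let $r^{(3)}$ and $r^{(4)}$ be the rents of its two types. The Group 3 type produces at least $9$ in local coordinates, so $r^{(3)}=\rho(X)$. Moreover,
\[
R_{j-1}-\zeta\ \le\ r^{(3)}\ \le\ r^{(4)}\ \le\ R_j+\zeta .
\]
The outer inequalities are Claim 3 at corners $j-1$ and $j$. The middle one holds because the Group 4 path extends the Group 3 path. Hence $|\rho(X)-D_j|\le3\zeta<\tau/25$, and Lemma~\ref{lem:read} applies.

\medskip
It remains to count the teeth that Claim 4 does not cover. The condition $2\le j\le0.9n$ excludes $1+0.1n$ blocks. At most $32\delta n$ corners are not clean, and they affect at most $64\delta n$ blocks. The last tenth of Group 1 has prior mass $1/40$ and rents at least $R_{0.9n}$, so $R_{0.9n}\le40\delta$. Therefore at most $40\delta/\zeta=8000\delta n$ blocks with $2\le j\le0.9n$ have $R_j-R_{j-1}>\zeta$. Finally, Groups 3 and 4 have $2M$ types each, so at most $64\delta M$ teeth have a type that is not good. The fraction of misread teeth is thus at most
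\[
1/n+0.1+8128\,\delta\ <\ 1/4,
\]
which contradicts Claim 2.

So every $w\in\cW$ has expected loss above $\delta$. By Claim 1 and $n\le400\sqrt d$, undoing the scaling gives $\gap(\cW)\ge\delta/(200n)\ge10^{-10}/\sqrt d$.
\end{proof}

Theorem~\ref{thm:lower} therefore holds with $c_0=10^{-10}$. We have not tried to optimize this constant.

\subsection{Generalizations}\label{sec:general}

\paragraph{Random Output.} Theorem~\ref{thm:main}(a) and Lemma~\ref{lem:share} allow arbitrary random output. Suppose the principal is limited to nondecreasing contracts with values in $[0,1]$. The contract built in Lemma~\ref{lem:share} then obeys the same limits, so the error $2/\sqrt k$ remains valid within this class. It also remains sharp, by Lemma~\ref{lem:normal} and Theorem~\ref{thm:lower}(b).

\paragraph{Arbitrary Technologies.} Without a restriction of this kind, the convergence in Theorem~\ref{thm:main}(a) has no uniform rate.

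\begin{observation}
For every $k$, some instance outside the basic model has $\gap(\cP_k)\ge1/24$.
\end{observation}
\begin{proof}
Take $6k$ equally likely types. Besides the outside option, type $i$ has the single action $(\delta_{b_i},c_i)$. Here $b_1<\dots<b_{6k}$ lie in $[3/4,1]$, and $c_i$ alternates between $1/4$ and $1/2$. Paying $c_i$ at $b_i$ and $0$ elsewhere extracts the whole surplus. A loss below $1/4$ on type $i$ requires $c_i\le w(b_i)<c_i+1/4$, and no affine function does this for three consecutive types. Of the $2k$ disjoint consecutive triples, at least $k$ lie within a single piece of $w\in\cP_k$. So the loss is at least $1/4$ on at least a sixth of the types.
\end{proof}

\section{The Landscape of Piecewise Affine Contract Performance}

\subsection{Sharp Rates across Situations}

Table~\ref{tab:landscape} collects Theorems~\ref{thm:main} and \ref{thm:lower}. To guarantee a gap of at most $\varepsilon$, the principal needs on the order of $1/\varepsilon$ pieces when marginal costs fall, and $1/\varepsilon^2$ pieces when they rise. Up to a constant factor, no ambiguity set is harder than the hardest single prior.

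\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
Surplus functions & Purely robust & Single prior & Arbitrary $\cG$\\
\midrule
Convex & $0$ & $\Theta(1/k)$ & $\Theta(1/k)$\\
Concave & $0$ & $\Theta(1/\sqrt k)$ & $\Theta(1/\sqrt k)$\\
Arbitrary & $0$ & $\Theta(1/\sqrt k)$ & $\Theta(1/\sqrt k)$\\
\bottomrule
\end{tabular}
\caption{The worst-case optimality gap of contracts with $k\ge2$ affine pieces in the basic model. This is also the worst-case error of the $k$th certificate.}
\label{tab:landscape}
\end{table}

\subsection{Earlier Results Revisited}\label{sec:reinterpret}

\paragraph{The Bottleneck Condition of \citet{Zhang2023}} Consider the basic model with finitely many types, convex surplus functions and $S_t>0$ for all $t$. Define the margin $\alpha_t:=1-C_t(b_t)/b_t$, so that $S_t=\alpha_tb_t$. The least efficient types minimize $\alpha_t$, and the least productive types minimize $b_t$.

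\begin{theorem}\label{thm:affine}
Under these conditions, the following hold.
\begin{enumerate}
\item[(a)] If $\cG$ is purely robust, then
\[
\gap(\cP_1)=\min_t(\alpha_tb_t)-\big(\min_t\alpha_t\big)\big(\min_tb_t\big).
\]
So affine contracts are optimal if and only if some type is both least efficient and least productive.
\item[(b)] Let $\cG$ be any closed ambiguity set. Then $\zI(\cP_1)=\zIII$ if and only if, for some $\alpha$, a minimizer of $\E_{t\sim G}[b_t\mathbf 1\{\alpha_t\ge\alpha\}]$ over $G\in\cG$ is supported on the types with $\alpha_t=\alpha$. In that case affine contracts are optimal.
\end{enumerate}
\end{theorem}
\begin{proof}
A negative slope can be replaced by $0$ by Lemma~\ref{lem:normal}, and a slope above $1$ gives no positive payoff. A positive intercept only lowers the payoff. So it suffices to consider $w(y)=(1-\alpha)y$ with $\alpha\in[0,1]$.

The agent's objective is then convex and vanishes at $0$. If $\alpha>\alpha_t$, it is negative at every positive output. Otherwise it is maximized at $b_t$, which the principal prefers. Hence
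\[
v_t(w)=\alpha\, b_t\,\mathbf 1\{\alpha_t\ge\alpha\},
\]
and one of the finitely many $\alpha_t$ is an optimal choice of $\alpha$.

(a) The formula gives $\zI(\cP_1)=(\min_t\alpha_t)(\min_tb_t)$, and Lemma~\ref{lem:debt} gives $\zI(\cW_0)=\min_t\alpha_tb_t$. All factors are positive, so the two agree exactly when one type attains both minima.

(b) If $G^*$ is such a minimizer, then $\zI(\cP_1)\ge\alpha\E_{G^*}[b_t]=\E_{G^*}[S_t]\ge\zIII$. Conversely, suppose $\zI(\cP_1)=\zIII$. Let $w(y)=(1-\alpha)y$ be an optimal affine contract, and let $G^*$ attain $\zIII$. Then
\[
\zIII=\min_{G\in\cG}\E_G[v_t(w)]\le\E_{G^*}[v_t(w)]\le\E_{G^*}[S_t]=\zIII .
\]
Equality in the second inequality forces $\alpha_t=\alpha$ on the support of $G^*$, so $\alpha>0$. Equality in the first then shows that $G^*$ is a minimizer.
\end{proof}

\paragraph{An Optimal Family That the Earlier Bound Misses} Let $b_t=1$ and $C_t(y)=ty$, and let the only prior be uniform on $t\in(0,1)$. Then $\zIII=1/2$. For a normalized contract with index $\sigma$, Lemma~\ref{lem:index} gives
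\[
v_t(w)=(1-t)\mu_\sigma(t,1)-\int_t^1\mu_\sigma(\theta,1)\,d\theta .
\]
As in the classical posted-price calculation,
\[
\E[v_t(w)]=\int_0^1(1-2t)\,\mu_\sigma(t,1)\,dt\le\frac14,
\]
with equality for $w(y)=y/2$. Thus $\zIII-\zI(\cW)\ge1/4$ for every family $\cW$. In contrast, $\Delta_k(\cP_1)=0$ for all $k$, and Theorem~\ref{thm:main} certifies that affine contracts are optimal.

\section{Conclusion}

We replaced a one-sided bound on the optimality gap by certificates that converge to the gap, for every contract family and ambiguity set. In the basic model we found the exact order of their error and showed that no family of comparable dimension does better.

\subsection{Connecting Contracts and Approximation}

Every normalized contract is within $1/k$ of a $k$-piece contract in the uniform norm. Once the agent responds, the principal can keep this order of accuracy if marginal costs fall. If they rise, she can guarantee only its square root. The square root in the standard profit-sharing argument is therefore unavoidable in general, even with one-dimensional output.

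\subsection{Future Research}

Our bounds do not identify the leading constants. The guard types in Theorem~\ref{thm:lower}(b) rely on private capacities, so we leave open the rate for concave surplus when all types have the same capacity and marginal costs at most one. It would also be useful to know which noise structures preserve the rate $1/k$ under random output.

\end{document}
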